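\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{Heterogeneous Server SRPT with Speed Scaling is Competitive
Whenever Any Online Algorithm Is}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On which servers does speed scaling make the shortest remaining
processing time (SRPT) algorithm competitive for flow time plus energy?
We answer this for any $m\ge2$ servers with convex, possibly different,
power functions that vanish at speed zero. Jobs are unweighted, and
preemption and migration are free. We define an explicit number
$\kappa\in[2,\infty]$ from the power functions, and show that SRPT with
a greedy speed rule has competitive ratio $\Theta(\kappa)$, with
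absolute constants. No other speed rule improves this order for SRPT.
Every randomized online algorithm has ratio
$\Omega(\sqrt{\kappa/\log m})$, and $\Omega(\sqrt\kappa)$ on identical
servers. Hence a system admits a competitive algorithm if and only if
SRPT is one. For identical servers with power $s^\alpha$, $\alpha\ge2$,
the ratio of SRPT is $\Theta(\alpha/\log\alpha)$, where the bound of Vaze
and Nair is exponential in $\alpha$. The same analysis shows that SRPT is
$(1+\epsilon)$-speed $O(1/\epsilon)$-competitive for flow time on related
machines, for $0<\epsilon\le1$.
\end{abstract}

\section{Introduction}

A server with \emph{speed scaling} can run at a speed $s$ of its choice
by drawing power $P(s)$. A standard way to weigh delay against power is
to minimize the \emph{flow time}, the total time that jobs spend in the
system, plus the energy used. When jobs arrive online, an algorithm is
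judged by its competitive ratio against the offline optimum.

On one server, SRPT with a simple speed rule is competitive for every
power function. On several servers the power function matters. With
fixed speeds no online algorithm is competitive \cite{LR}. With
$P(s)=s^\alpha$ on identical servers, Vaze and Nair \cite{VN} showed that
SRPT is. In this paper we locate the boundary between these two
behaviours, for SRPT and for all online algorithms. We allow each server
its own convex power function.

\subsection{Prior Work}

\subsubsection{Single Server}
SRPT minimizes the number of unfinished jobs at every instant
\cite{Schrage}, so only the speed has to be chosen. Bansal, Chan and
Pruhs \cite{BCP} tied the power to the number of unfinished jobs and
obtained the ratio $3+\epsilon$ for arbitrary power functions. Andrew,
Lin and Wierman \cite{ALW} improved this to $2+\epsilon$.

\subsubsection{Identical Servers}
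For fixed speeds, Leonardi and Raz \cite{LR} proved that the best ratio
grows logarithmically with the number of jobs per server or with the
range of job sizes, and that SRPT attains it. Fox and Moseley \cite{FM}
showed that SRPT is $4/\epsilon$-competitive if its servers are
$1+\epsilon$ times faster than those of the optimum. Algorithms with a
constant ratio for every such $\epsilon>0$ are called \emph{scalable}.
For speed scaling without this advantage, \cite{VN} bounds the ratio of
SRPT when $P$ is submultiplicative up to a constant. That assumption
forces polynomial growth, and for $P(s)=s^\alpha$ the bound is
$4(2-1/m)^\alpha$.

\subsubsection{Heterogeneous Servers}
The known guarantees concern other algorithms. Scalable algorithms for
arbitrary power functions appear in \cite{GKP,GIKMP,IKMP,DH}. Chen, Im
and Petety \cite{CIP} obtain scalable algorithms for fixed speeds from a
general gradient descent scheme. Without extra speed, Devanur and Huang
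\cite{DH} achieve $O(\alpha/\log\alpha)$ for power laws, even for
unrelated machines and weighted jobs, and give a matching lower bound in
that broader model. Their bound for other power functions depends on a
global growth parameter that replaces $\alpha$.

Gupta et al.\ \cite{GIKMP} showed that familiar priority rules fail for
\emph{weighted} flow time on related machines (servers with fixed,
unequal speeds), even with any constant speed advantage. As far as we
know, SRPT has not been shown to be scalable there for unweighted jobs.

We therefore ask two questions. (i) What is the competitive ratio of SRPT
on a given collection of servers? (ii) Which collections admit any
competitive algorithm?

\subsection{Our Contributions}

All results are for the model of Section~\ref{sec:model}: $m\ge2$ servers
with convex power functions and no idle power, unweighted jobs of known
size, and free preemption and migration. All hidden constants are
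absolute.

\begin{itemize}
\item We define a number $\kappa$ that compares the speed gained from
extra power with the extent to which the speed is spread over several
servers. SRPT with a greedy speed rule is $385\kappa$-competitive
(Theorem~\ref{thm:upper}). With any speed rule its ratio is
$\Omega(\kappa)$ (Theorem~\ref{thm:srptlower}).

\item Every randomized online algorithm has ratio
$\Omega(\sqrt{\kappa/\log m})$ (Theorem~\ref{thm:lower}). So if any
algorithm is $\gamma$-competitive on a system, SRPT is
$O(\gamma^2\log m)$-competitive on it. For identical servers both
logarithms disappear.

\item SRPT is scalable on every such system, and for flow time on related
machines (Corollary~\ref{cor:scalable}).

\item For power laws with exponents at most $\alpha$, where $\alpha\ge2$,
SRPT matches the order $\alpha/\log\alpha$ of \cite{DH}. Polynomial
growth is not needed, since the ratio is $O(1)$ for $P(s)=e^s-1$. For
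identical servers with $P(s)=(1-s)^{-\beta}-1$, SRPT is
$O(1)$-competitive if $\beta\ge1$, and no algorithm is competitive if
$0<\beta<1$ (Corollary~\ref{cor:examples}).
\end{itemize}

We have not optimized constants. For identical servers and small
$\alpha$, the bounds of \cite{VN} are numerically smaller than ours.

\section{System Model}\label{sec:model}

There are $m\ge2$ servers. Server $i$ runs at speed $g_i(w)$ when it
draws power $w$. We assume only that $g_i:[0,\infty)\to[0,\infty)$ is
continuous, concave and nondecreasing, with $g_i(0)=0<g_i(1)$. An
increasing convex power function $P_i$ corresponds to $g_i=P_i^{-1}$. A
server with a maximum speed corresponds to a bounded $g_i$.

An input is a finite set of jobs. The size of a job becomes known when it
is released. At each time, every server works on at most one job and
every job is on at most one server. Jobs may be preempted and moved at no
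cost, and a server without a job draws no power. Let $n(t)$ be the number
of unfinished jobs, and let $w_i(t)$ and $v_i(t)$ be the power and speed
of server $i$. The cost of a schedule is
\[
C=\int c(t)\,dt,\qquad c(t)=n(t)+\sum_i w_i(t).
\]
An online algorithm is $\gamma$-competitive if, on every input, its
expected cost is at most $\gamma$ times the cost of every schedule. It is
\emph{competitive} if this holds for some finite $\gamma$.

\section{Worst Case Competitive Ratio: Upper Bounds}

\subsection{SRPT Algorithm}

We distribute power by the greedy rule of Gupta et al.\ \cite{GIKMP}.
Hand out units of power one at a time, each to a server whose speed it
raises the most. Break ties in favour of a server with the fewest units,
and then by index. Let $u_i(n)$ be the number of the first $n$ units that
server $i$ receives. Let $s_1(n)\ge s_2(n)\ge\cdots$ be the speeds
$g_i(u_i(n))$ in sorted order, followed by zeros. At most $n$ of them are
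positive.

When $n$ jobs are unfinished, \emph{the SRPT algorithm} runs server $i$
at power $u_i(n)$, and serves the job with the $k$th smallest remaining
size at speed $s_k(n)$. Its energy equals its flow time.

Define the total speed and its \emph{spread} by
\[
G(n)=\sum_k s_k(n),\qquad
H(n)=\sum_k(k-1)s_k(n)=\sum_{j<k}\min\{s_j(n),s_k(n)\}.
\]
We extend $G$ to $[0,\infty)$ by linear interpolation. Since the $g_i$
are concave, $G$ is concave and nondecreasing, and $G(n)$ is the largest
total speed of any integer allocation of $n$ units.

\begin{definition}
The \emph{rigidity} $\kappa$ of the system is the least integer $K\ge2$
such that
\[
Kx\,\bigl(G(Kx)-G(x)\bigr)\ge H(x)\quad\text{for all integers }x\ge1.
\]
If there is no such $K$, then $\kappa=\infty$.
\end{definition}

The next theorem has a parameter $\theta$ so that it also covers speed
augmentation.

\begin{theorem}\label{thm:upper}
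Let $0<\theta\le1$, and let $K\ge2$ be an integer such that
\begin{equation}\label{eq:cond}
Kx\,\bigl(G(Kx)-\theta G(x)\bigr)\ge H(x)
\quad\text{for all integers }x\ge1.
\end{equation}
Then the cost of the SRPT algorithm is at most $385K$ times the cost of
any schedule for the same input on servers with speed functions
$\theta g_i$. In particular, SRPT is $385\kappa$-competitive if
$\kappa<\infty$.
\end{theorem}

The proof uses three lemmas, which are proved in
Appendix~\ref{app:upper}. The first lists properties of the greedy rule.

\begin{lemma}\label{lem:greedy}
Let $0\le x\le y$ be integers.
\begin{enumerate}
\item[(a)] Every schedule satisfies
$\sum_i\max\{v_i(t),g_i(u_i(x))\}\le G(x+c(t))$.
\item[(b)] $s_k(x)\le s_k(y)$ for all $k$.
\item[(c)] $H(y)\le H(x)+y\,(G(y)-G(x))$.
\end{enumerate}
\end{lemma}

Fix a schedule on the servers $\theta g_i$, with finite cost $C_o$, cost
rate $c_o(t)$ and total speed $V(t)$. As in the queueing analysis of
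\cite{GSH}, we compare with a single \emph{pooled} server. It has speed
$V(t)$ and runs SRPT on the same input. Let $\nu(t)$ be its number of
unfinished jobs.

On one server, SRPT minimizes the number of unfinished jobs at every
instant, even among schedules that share the server between jobs
\cite{Schrage}. A change of the time variable extends this to a varying
speed. The fixed schedule is one way of sharing the pooled server.
Together with Lemma~\ref{lem:greedy}(a) for $x=0$, this gives
\begin{equation}\label{eq:pool}
\nu(t)\le c_o(t),\qquad V(t)\le\theta G(c_o(t)).
\end{equation}

Let $n(t,q)$ and $\nu(t,q)$ count the jobs with remaining size above $q$
under the algorithm and on the pooled server, and let $n(t)=n(t,0)$. We
use a potential of the form introduced in \cite{BCP} and adapted in
\cite{VN}:
\[
\Phi(t)=\int_0^\infty f\bigl(n(t,q)-\nu(t,q)\bigr)\,dq,\qquad
f(d)=\sum_{1\le j\le d}\pi(j).
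\]
Here $\pi:\mathbb R\to[0,\infty)$ is nondecreasing and vanishes on
$(-\infty,0]$. Arrivals and completions do not change $\Phi$, and $\Phi$
is Lipschitz in the remaining sizes. So $\Phi$ is absolutely continuous.
It is zero before the first arrival and after the last completion.

\begin{lemma}\label{lem:drift}
For almost every $t$ with $n=n(t)\ge1$, there is an integer $d$ with
$n-\nu(t)\le d\le n$ and
\[
\Phi'(t)\le\pi(d)V(t)-\sum_{k=1}^n s_k(n)\,\pi(d-k+1).
\]
\end{lemma}

The pooled server works only on its shortest job, while the algorithm
must also serve longer ones. The resulting loss is roughly the spread
times the slope of $\pi$. The main step is to choose $\pi$ so that the
algorithm's higher speed pays for this loss.

\begin{lemma}\label{lem:price}
Under \eqref{eq:cond}, $\pi$ can be chosen so that for all integers
$n\ge1$ and $d\le n$, and all real $c\ge0$,
\[
\theta\,\pi(d)G(c)-\sum_{k=1}^n s_k(n)\,\pi(d-k+1)
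\le Kc+\frac K2-\frac d{128}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemmas~\ref{lem:drift} and~\ref{lem:price} and \eqref{eq:pool} give
\[
n(t)+128\,\Phi'(t)\le(128K+1)\,c_o(t)+64K\cdot\mathbf 1\{n(t)\ge1\}
\]
for almost every $t$ with $n(t)\ge1$. This also holds almost everywhere
on $\{n(t)=0\}$, because $\Phi=0$ there.

The total size of all jobs is $\int V\le G(1)C_o$, since $G(c)\le G(1)c$.
The algorithm works at speed at least $G(1)$ whenever it has a job, so it
is busy for a total time of at most $C_o$. Integration now gives
$\int n\le(192K+1)C_o$. The cost of the algorithm is
$2\int n\le385K\,C_o$.
\end{proof}

\begin{rem}
The proof needs only that the total power is at most $n$, that the total
speed is at least $G(1)$, and that the $k$th largest speed is at least
$s_k(y)$ for all integers $y\le n/16$. So it also covers the rule of
\cite{VN} for identical servers, which gives each busy server the power
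$\max\{1,n/m\}$.
\end{rem}

\begin{corollary}\label{cor:scalable}
Let $0<\epsilon\le1$. With servers that are $1+\epsilon$ times faster at
the same power, the SRPT algorithm is $(770/\epsilon)$-competitive on
every system. On related machines, serving the $k$th shortest remaining
job on the $k$th fastest machine is $(1+\epsilon)$-speed
$(770/\epsilon)$-competitive for flow time.
\end{corollary}

\begin{proof}
Bounding each minimum by an average gives $H(x)\le xG(x)/2$. So
\eqref{eq:cond} holds with $\theta=1/(1+\epsilon)$ and
$K=\max\{2,\lceil1/\epsilon\rceil\}\le2/\epsilon$. For machines with fixed
speeds $\sigma_i$, take $g_i(w)=\sigma_i\min\{w,1\}$. Any schedule on
these machines can be run with energy at most its flow time, and the cost
of the SRPT algorithm is exactly twice its flow time.
\end{proof}

\subsection{Particular Power Functions}

The rigidity can be bounded one server at a time. Let $\kappa(g)$ be the
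least integer $K\ge2$ such that
\begin{equation}\label{eq:single}
g(Kb)\ge\Bigl(1+\frac1{Kb}\Bigr)g(b)\quad\text{for all integers }b\ge1,
\end{equation}
or $\infty$ if there is none.

\begin{proposition}\label{prop:single}
We have $\kappa\le\max_i\kappa(g_i)$. If all $g_i$ equal $g$, then also
$\kappa\ge\kappa(g)/4$.
\end{proposition}

\begin{proof}
Let $K=\max_i\kappa(g_i)$ be finite, so that \eqref{eq:single} holds for
every $g_i$. List the servers with $u_i=u_i(x)\ge1$ in nonincreasing
order of $u_i$. Server $i$ has position at most $x/u_i$. Bounding each
minimum in $H(x)$ by the speed of the later server gives
\[
H(x)\le x\sum_{i:\,u_i\ge1}\frac{g_i(u_i)}{u_i}
\le Kx\sum_i\bigl(g_i(Ku_i)-g_i(u_i)\bigr)
\le Kx\,\bigl(G(Kx)-G(x)\bigr).
\]
For identical servers, $G(mb)=mg(b)$ and
$H(mb)=\binom m2g(b)\ge m^2g(b)/4$. If $\kappa$ is finite, its definition
with $x=mb$ gives $g(4\kappa b)\ge g(\kappa b)\ge(1+1/(4\kappa b))g(b)$.
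\end{proof}

\begin{corollary}\label{cor:examples}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\alpha\ge2$ and $P_i(s)=a_is^{\alpha_i}$, with $a_i>0$
and $1\le\alpha_i\le\alpha$. Then SRPT is
$O(\alpha/\log\alpha)$-competitive. This order is tight when all
$P_i(s)=s^\alpha$.
\item[(b)] If $P_i(s)=e^{a_is}-1$ with $a_i>0$, then SRPT is
$O(1)$-competitive.
\item[(c)] Let all $P_i(s)=(1-s)^{-\beta}-1$ for $0\le s<1$. If
$\beta\ge1$, SRPT is $O(1)$-competitive. If $0<\beta<1$, no randomized
online algorithm is competitive.
\end{enumerate}
\end{corollary}

\begin{proof}
We estimate $\kappa(g)$. The claims then follow from
Proposition~\ref{prop:single}, Theorem~\ref{thm:upper}, and
Theorems~\ref{thm:srptlower} and~\ref{thm:lower} below.

(a) For exponent $\alpha_i$, \eqref{eq:single} says that
$K^{1/\alpha_i}\ge1+1/K$. This holds if $K\ln K\ge\alpha_i$ and fails if
$K\ln K<\alpha_i/2$.

(b) Here $K=2$ works, because
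$\ln\frac{1+2b}{1+b}\ge\ln\frac32\ge\frac{\ln2}2\ge\frac{\ln(1+b)}{2b}$.

(c) For $\beta=1$ we have $g(w)=w/(1+w)$, and $K=3$ works. For $\beta>1$,
$g$ is obtained from this function by applying
$z\mapsto1-(1-z)^{1/\beta}$. That map is convex and fixes $0$, so it does
not decrease $g(3b)/g(b)$. For $\beta<1$ we have
$g(Kb)-g(b)\le b^{-1/\beta}=o(1/b)$ and $g(b)\to1$, so
$\kappa(g)=\infty$.
\end{proof}

\section{Worst Case Competitive Ratio: Lower Bounds}

Call a schedule \emph{SRPT-based} if, at all times, each unfinished job
is served at least as fast as every job with a larger remaining size. Its
speeds may be chosen in any way, even offline.

\begin{theorem}\label{thm:srptlower}
On every system, an algorithm that produces SRPT-based schedules has
competitive ratio $\Omega(\kappa)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
On every system, every randomized online algorithm has competitive ratio
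$\Omega(\sqrt{\kappa/\log m})$. On identical servers the ratio is
$\Omega(\sqrt\kappa)$.
\end{theorem}

When $\kappa=\infty$, these statements mean that the ratio is unbounded.
With Theorem~\ref{thm:upper} they give the characterization.

\begin{corollary}
For every system the following are equivalent: $\kappa<\infty$; the SRPT
algorithm is competitive; some randomized online algorithm is
competitive.
\end{corollary}

From Leonardi and Raz \cite{LR} we take the idea of making the algorithm
waste capacity on a sequence of shrinking time scales, under the threat
of a stream of small jobs. With speed scaling the algorithm can recover
what it has wasted. So we repeat each scale many times inside the
previous one.

\subsection{Nested Inputs}

Fix an integer $K$ with $2\le K<\kappa$. It suffices to prove the bounds
with $K$ in place of $\kappa$. Since every ratio is at least $1$, we may
assume that $K$ exceeds any given absolute constant. There is an integer
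$x\ge1$ with
\begin{equation}\label{eq:rigid}
G(Kx)-G(x)<\frac H{Kx},\qquad H:=H(x).
\end{equation}
Call $\sigma_i=g_i(u_i(x))$ the \emph{nominal speed} of server $i$.
Relabel the servers so that $\sigma_1\ge\dots\ge\sigma_r>0$ and the other
nominal speeds are zero. Since $H>0$, we have $2\le r\le\min\{x,m\}$.
Running at nominal speeds takes total power $x$. Write
\[
S=\sum_i\sigma_i,\qquad R(j)=\sum_{i>j}\sigma_i,\qquad
\text{so that }H=\sum_{j\ge1}R(j).
\]

The \emph{excess work} of a schedule on an interval $I$ is
$X(I)=\int_I\sum_i(v_i(t)-\sigma_i)^+dt$. By Lemma~\ref{lem:greedy}(a)
and concavity, the integrand is at most
\[
G(x+c(t))-G(x)\le\bigl(G(Kx)-G(x)\bigr)\Bigl(1+\frac{2c(t)}{Kx}\Bigr).
\]
So by \eqref{eq:rigid}, every schedule of cost at most $Kx$ satisfies
\begin{equation}\label{eq:excess}
X([0,1))\le\frac{3H}{Kx}.
\end{equation}

A finite set of jobs released in a half-open interval $I$ is \emph{tight}
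if some schedule completes it by the end of $I$ while keeping servers
$1,\dots,r$ busy on it at nominal speeds throughout $I$. Its total size
is then $S|I|$. A \emph{pattern} is a tight set on a fixed interval. We
copy a pattern to other intervals by scaling times and sizes equally.

Given one or two patterns and an integer $L\ge2$, we build an input on
$[0,1)$ from lengths $1=T_1>\dots>T_{L+1}$.
\begin{itemize}
\item A \emph{block} of level $\ell$ is an interval of length $T_\ell$.
The only block of level $1$ is $[0,1)$.
\item For $\ell\le L$, the first $T_\ell/L$ time units of a block form
its \emph{gadget}, which carries a copy of a pattern. The rest of the
block is divided into blocks of level $\ell+1$.
\item A block of level $L+1$ releases, at its start, one job of size
$\sigma_iT_{L+1}$ for each $i\le r$. These jobs have level $L+1$.
\end{itemize}
A gadget and its jobs have the level of their block. The \emph{jobs of a
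block} are all jobs released in it, and they form a tight set. The
gadgets are disjoint, and their total length is $1-(1-1/L)^L\ge1/2$.

\begin{lemma}\label{lem:scales}
Let $\eta=H/(Kxr)$. The lengths can be chosen so that the following hold
for each $\ell\le L$, whichever pattern each gadget carries.
\begin{enumerate}
\item[(a)] Every job of level $\ell$ is released at least $T_{\ell+1}$
before its gadget ends.
\item[(b)] In every schedule of cost at most $Kx$, the unfinished jobs of
level above $\ell$ always have total size at most $\eta T_\ell/L$.
\end{enumerate}
\end{lemma}

Now fix a schedule and a block $B$. Let $v_i^B(t)$ equal $v_i(t)$ if
server $i$ is working on a job of $B$, and $0$ otherwise. The
\emph{waste} of $B$ on $I\subseteq B$ is
\[
W(B,I)=\int_I\sum_i\bigl(\sigma_i-v_i^B(t)\bigr)^+dt.
\]
Suppose that, apart from $j$ exceptional jobs, the jobs of $B$ receive at
most $b$ work in total during $I$. At each time, the servers not working
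on an exceptional job have total nominal speed at least $R(j)$. Hence
\begin{equation}\label{eq:waste}
W(B,I)\ge|I|\,R(j)-b.
\end{equation}

For a gadget $A\subseteq B$, consider the jobs of $B$ that are released
before $A$ and are unfinished when $A$ starts. Those of level above that
of $A$ are called \emph{negligible}. Under the cost bound of
Lemma~\ref{lem:scales}(b), their total size is at most $\eta|A|$. Let
$F(B,A)$ be the number of the others.

\begin{lemma}\label{lem:nest}
Let $\omega(0),\dots,\omega(r-1)\ge0$ have sum $\bar\omega>0$. Call a
gadget $A$ \emph{wasteful} if
\[
W(B,A)\ge(\omega(d)-\eta)|A|
\]
for every block $B\supseteq A$ and every integer $d$ with
$F(B,A)\le d<r$. In a schedule of cost $C\le Kx$, the wasteful gadgets
have total length at most
\[
\frac{r+4C}L+\frac{4LH}{Kx\,\bar\omega}.
\]
\end{lemma}

Lemmas~\ref{lem:scales} and~\ref{lem:nest} are proved in
Appendix~\ref{app:lower}.

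Both theorems use the same batch of jobs. Let $k_0$ be the least $k$ with
$\sigma_1+\dots+\sigma_k\ge S/8$. Then
\begin{equation}\label{eq:tail}
\sum_{j\ge2k_0-1}R(j)\ge H/3.
\end{equation}
This is clear if $k_0=1$. Otherwise $R(j)\ge S/2$ for $j\le4(k_0-1)$. So
the sum contains $2k_0-2$ terms that are at least $S/2$, and it omits
$2k_0-2$ terms that are at most $S$.

Let $k\ge k_0$ with $R(k)>0$, let $N\ge1$ be an integer, and let
$\lambda>0$. Put $\rho=R(k)/S\le7/8$ and $\mu=R(k)\lambda/N$. The
\emph{batch} consists of the following jobs, all released at time $0$.
\begin{itemize}
\item There are $k$ \emph{long} jobs, of sizes
$\sigma_1\lambda,\dots,\sigma_k\lambda$.
\item Cut an interval of length $R(k)\lambda$ in three ways: into $N$
equal parts, into parts of lengths $\sigma_i\lambda$ ($k<i\le r$), and
into parts of lengths $\rho\sigma_i\lambda$ ($1\le i\le r$). The lengths
in the common refinement are the sizes of the \emph{short} jobs.
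\end{itemize}
There are at most $N+2r$ short jobs, each of size at most $\mu$. By the
second and third cuts, the batch has two schedules that keep all $r$
servers busy at nominal speeds:
\begin{enumerate}
\item[(i)] one that finishes the whole batch at time $\lambda$;
\item[(ii)] one that finishes the short jobs at time $\rho\lambda$ and
leaves the long jobs untouched.
\end{enumerate}

\subsection{SRPT-based Algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:srptlower}]
Take $k=k_0$, $N=1280r$ and $L=\lfloor Kx/2^{15}\rfloor$. The pattern is
the batch on $[0,\lambda)$, which is tight by (i). Following (i) in every
gadget gives a schedule of cost at most $x+N+3r=O(x)$.

Consider an SRPT-based schedule of cost $C\le Kx$. We claim that every
gadget is wasteful for $\omega(d)=R(2k-1+d)/256$. Shift time so that
$A=[0,\lambda)$, let $F(B,A)\le d<r$, and write $W=W(B,A)$. If
$W+\eta\lambda\ge S\lambda/256$, the required inequality holds. So assume
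the opposite.

Call work \emph{fine} if it is done on a job of $B$ whose remaining size
is at most $\mu$. These jobs are served at least as fast as the other
jobs of $B$. So while at least $j$ short jobs of $A$ are unfinished, fine
work is done at rate at least
\[
\sum_{i\le j}v_i^B\ \ge\ \sum_{i\le j}\sigma_i-\sum_i(\sigma_i-v_i^B)^+.
\]
Let $t_1\le t_2$ be the first times at which fewer than $r$, and fewer
than $k$, of these short jobs remain, both capped at $\lambda$. Each of
the at most $k+d\le2r$ long or earlier non-negligible jobs receives at
most $\mu$ fine work. Therefore
\begin{align*}
St_1&\le R(k)\lambda+2r\mu+e_1+W(B,[0,t_1)),\\
\tfrac S8(t_2-t_1)&\le3r\mu+e_2+W(B,[t_1,t_2)),
\end{align*}
where $e_1+e_2\le\eta\lambda$ accounts for the negligible jobs. Thus
\[
t_2\le\rho\lambda+\frac8S\,(5r\mu+\eta\lambda+W)
\le\Bigl(\frac78+\frac1{32}+\frac1{32}\Bigr)\lambda=\frac{15}{16}\lambda.
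\]
On $[t_2,\lambda)$, block $B$ has at most $2k-1+d$ unfinished
non-negligible jobs. So \eqref{eq:waste} gives
$W\ge\lambda R(2k-1+d)/16-\eta\lambda$, which proves the claim.

By \eqref{eq:tail}, $\bar\omega\ge H/768$. Lemma~\ref{lem:nest} now gives
$\frac12\le\frac{r+4C}L+\frac18$. For large $K$ we have $r/L\le1/8$, and
so $C\ge L/16$. This also holds when $C>Kx$. The ratio is therefore
$\Omega(L/x)=\Omega(K)$.
\end{proof}

\subsection{Arbitrary Online Algorithms}

A general algorithm can avoid waste by following schedule (i). We make
this expensive by sometimes releasing more work at time $\rho\lambda$,
while its short jobs are still waiting. We first choose $k$.

\begin{lemma}\label{lem:plateau}
Let $\Lambda=16$ for identical servers, and $\Lambda=6(1+\ln m)$
otherwise. There are integers $k\ge k_0$ and $1\le a<r$ with
\[
R(k+a-1)\ge R(k)/2,\qquad aR(k)\ge H/\Lambda.
\]
\end{lemma}

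\begin{proof}
Let $j\ge1$ maximize $jR(k_0+j-1)$, with maximum $\Gamma$. By
\eqref{eq:tail}, $H/3\le\Gamma(1+\ln r)$. Take
$k=k_0+\lceil j/2\rceil-1$ and $a=\lfloor j/2\rfloor+1$. Then
$R(k)\le2\Gamma/j=2R(k+a-1)$ and $aR(k)\ge\Gamma/2$.

For identical servers the $u_i(x)$ differ by at most one, so
$\sigma_1\le2\sigma_r$. Take $k=\lfloor r/2\rfloor\ge k_0$ and
$a=\lceil(r-k)/4\rceil$. Then
$R(k)-R(k+a-1)\le(r-k)\sigma_r/2\le R(k)/2$, and
$aR(k)\ge(r/8)(S/4)\ge H/16$.

In both cases $R(k+a-1)>0$, so $a<r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $k$, $a$ and $\Lambda$ from Lemma~\ref{lem:plateau}, and set
\[
R=R(k),\qquad D=\Bigl\lfloor\sqrt{K/(2^{13}\Lambda)}\Bigr\rfloor,
\qquad N=L=Dx.
\]
We show that the ratio is $\Omega(D)$, and may assume $D\ge32$.

A \emph{stream} for server $i\le r$ on an interval divides the interval
into equal parts. At the start of each part it releases a job that takes
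exactly that part at speed $\sigma_i$. We make the parts so short that
these jobs have size at most $\mu$.

There are two patterns on $[0,D\lambda)$, and both begin with the batch.
\begin{itemize}
\item \emph{Heads.} All $r$ servers have streams on
$[\lambda,D\lambda)$. This is tight by (i).
\item \emph{Tails.} All $r$ servers have streams on
$[\rho\lambda,(D-1)\lambda)$, and servers $k+1,\dots,r$ also have streams
on $[(D-1)\lambda,D\lambda)$. This is tight by (ii), with the long jobs
served last.
\end{itemize}
Each gadget chooses its pattern by an independent fair coin. In the
schedules just described, short jobs are present for at most a fraction
$1/D$ of the time, and at most $2r$ other jobs are present at once. So
for every outcome the optimal cost is at most $x+2r+(L+2r)/D\le5x$.

Fix an online algorithm. Call a gadget \emph{light} if its short jobs have
total remaining size at most $R\lambda/32$ at its local time
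$\rho\lambda$, and \emph{heavy} otherwise. The two patterns agree before
that time, so this classification is independent of the gadget's coin.
Let $U$ be the total length of the gadgets that are either light with
heads or heavy with tails. Then $\mathbb E[U]\ge1/4$ and $U\le1$, so
\begin{equation}\label{eq:prob}
\Pr[U\ge1/8]\ge1/8.
\end{equation}
We now bound $U$ for any outcome in which the algorithm has cost
$C\le Kx$.

\smallskip\noindent\textbf{Case 1: $A$ is light with heads.}
Let $F(B,A)\le d<a$. Apply \eqref{eq:waste} on $[\rho\lambda,\lambda)$,
with the long jobs and the earlier non-negligible jobs as exceptions.
This gives
\[
W(B,A)\ge\frac\lambda8R(k+d)-\frac{R\lambda}{32}-\eta|A|
\ge\Bigl(\frac R{32D}-\eta\Bigr)|A|.
\]
So $A$ is wasteful if we put $\omega(d)=R/(32D)$ for $d<a$ and
$\omega(d)=0$ otherwise. Here $\bar\omega\ge H/(32D\Lambda)$. By
Lemma~\ref{lem:nest}, these gadgets have total length at most
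\[
\frac{r+4C}L+\frac{128D^2\Lambda}K\le\frac1{32}+\frac{4C}L+\frac1{64}.
\]

\smallskip\noindent\textbf{Case 2: $A$ is heavy with tails.}
Suppose first that $X(A)\le R\lambda/64$, and let
$t\in[\rho\lambda,(D-1)\lambda)$. During $[\rho\lambda,t]$ the streams
release at least $S(t-\rho\lambda)$ work, and the algorithm does at most
$S(t-\rho\lambda)+X(A)$ work. So at time $t$ the short jobs and stream
jobs have total remaining size at least $R\lambda/64$. Each has size at
most $R\lambda/L$, so $n(t)\ge L/64$. This holds on at least half of $A$.
Hence such gadgets have total length at most $128C/L$.

Each remaining gadget has $|A|<64D\,X(A)/R$. By \eqref{eq:excess} and
$H\le\Lambda xR$, these have total length at most
$192D\Lambda/K\le1/64$.

\smallskip
The two cases give $U\le1/16+132C/L$. So $U\ge1/8$ implies $C\ge L/2112$,
which also holds when $C>Kx$. By \eqref{eq:prob}, the expected cost is
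$\Omega(Dx)$. Hence some fixed outcome of the coins is an input with
optimal cost at most $5x$, on which the algorithm has expected cost
$\Omega(Dx)$.
\end{proof}

\section{Concluding Remarks}

For unweighted jobs with free migration and convex power functions, the
rigidity $\kappa$ determines the ratio of SRPT up to a constant factor.
Its finiteness decides whether any competitive algorithm exists. On
identical servers the criterion is \eqref{eq:single}: for some fixed $K$,
raising the power from $b$ to $Kb$ must always raise the speed by a
fraction $1/(Kb)$. Even servers of bounded speed can meet this condition.

We have not determined the best ratio over all online algorithms. Our
results place it between $\Omega(\sqrt{\kappa/\log m})$ and $O(\kappa)$,
and we do not know whether the logarithm is needed. Idle power and
migration costs are outside our model.

\appendices

\section{Proof of Lemmas~\ref{lem:greedy}, \ref{lem:drift}
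and~\ref{lem:price}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
(a) At most $n(t)$ servers draw power, so
$\sum_i\lceil w_i(t)\rceil\le c(t)$. The integer allocation
$\max\{u_i(x),\lceil w_i(t)\rceil\}$ thus uses at most $x+c(t)$ units,
and its total speed is at most $G(x+c(t))$.

(b) The speed of each server is nondecreasing in the number of units
handed out, and so is the $k$th largest speed.

(c) Move from the allocation for $x$ to that for $y$ one unit at a time.
At most $y$ speeds are ever positive. So raising one speed by $\delta$
raises the sum of the pairwise minima by at most $y\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
List the $n+\nu$ unfinished jobs of the two systems by remaining size,
$z_1\ge z_2\ge\cdots$. Let $d_j$ be the number of the algorithm's jobs
minus the number of pooled jobs among the first $j$, with $d_0=0$. Then
\[
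\Phi=\sum_j z_j\bigl(f(d_j)-f(d_{j-1})\bigr).
\]
The coefficient of $z_j$ is $\pi(d_j)$ for a job of the algorithm, and
$-\pi(d_{j-1})$ for a pooled job.

There are finitely many possible lists, and two absolutely continuous
functions have the same derivative almost everywhere on the set where
they agree. So for almost every $t$ we may differentiate this formula
with the list held fixed, however ties are ordered. We order ties so that
the job served at speed $s_k(n)$ is the algorithm's $k$th from the end,
and the pooled job in service is the last pooled job.

If the list ends with a pooled job, put $d=n-\nu+1\le n$. That job has
coefficient $-\pi(d)$. Each job of the algorithm follows at most $\nu-1$
pooled jobs, so its $k$th job from the end has coefficient at least
$\pi(d-k+1)$.

Otherwise put $d=n-\nu$. The algorithm's $k$th job from the end again has
coefficient at least $\pi(d-k+1)$. The last pooled job, if there is one,
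follows at most $n-1$ jobs of the algorithm, so its coefficient is at
least $-\pi(d)$.

These jobs shrink at rates $s_k(n)$ and $V(t)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
For $j\ge0$ let
\[
y_j=2^jK,\qquad\Delta_j=G(y_j)-\theta G(2^j),\qquad h_j=y_j/\Delta_j.
\]
Here $\Delta_j>0$. Otherwise $G$ would be constant beyond $2^j$, so all
$m\ge2$ servers would have received power by then. That would give
$H(2^j)>0$, contradicting \eqref{eq:cond}.

We need three facts. First, $h_j$ is nondecreasing in $j$. Indeed,
\[
\frac1{h_j}=(1-\theta)\frac{G(y_j)}{y_j}
+\theta\Bigl(1-\frac1K\Bigr)\frac{G(y_j)-G(2^j)}{y_j-2^j},
\]
and both slopes are nonincreasing in $j$ because $G$ is concave.

Second, Lemma~\ref{lem:greedy}(c) and \eqref{eq:cond} give
$H(y_j)\le H(2^j)+y_j\Delta_j\le2y_j\Delta_j$, that is,
\begin{equation}\label{eq:spread}
h_jH(y_j)\le2y_j^2.
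\end{equation}

Third, for all $c\ge0$,
\begin{equation}\label{eq:gain}
\psi(c):=h_j\bigl(G(y_j)-\theta G(c)\bigr)\ge y_j-Kc.
\end{equation}
To see this, note that $\psi$ is convex and nonincreasing, with
$\psi(2^j)=y_j$ and $\psi(y_j)\ge0$. For $c\le2^j$ we get
$\psi(c)\ge y_j$. For $2^j\le c\le y_j$ we get $\psi(c)\ge0\ge y_j-Kc$.
The chord of $\psi$ over $[2^j,y_j]$ has slope at least $-2$, so for
$c\ge y_j$ we get $\psi(c)\ge-2(c-y_j)\ge y_j-Kc$.

Put $h_{-1}=0$. Let $\pi$ vanish on $(-\infty,16K]$, and let it increase
linearly from $h_{j-1}$ to $h_j$ on $[16y_j,32y_j]$, for each $j\ge0$.

If $d\le16K$, the left side of the claimed inequality is zero and the
right side is positive. Otherwise choose $j\ge0$ with $16y<d\le32y$,
where $y=y_j$. Then $y\le n/16$, and the slope of $\pi$ on $[d-y,d]$ is
at most $h_j/(8y)$. By Lemma~\ref{lem:greedy}(b) and \eqref{eq:spread},
\begin{equation}\label{eq:loss}
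\sum_{k=1}^n s_k(n)\,\pi(d-k+1)
\ge\sum_{k=1}^y s_k(y)\Bigl(\pi(d)-\frac{(k-1)h_j}{8y}\Bigr)
\ge\pi(d)G(y)-\frac y4.
\end{equation}
Next, the inequality
\[
h\,\bigl(G(y)-\theta G(c)\bigr)\ge\frac y2-Kc-\frac K2
\]
holds for $h=h_j$ by \eqref{eq:gain}. It holds for $h=h_{j-1}$ with
$j\ge1$ by \eqref{eq:gain} and $G(y)\ge G(y_{j-1})$. For $j=0$ it holds
for $h=h_{-1}=0$, since then $y=K$. By linearity it holds for
$h=\pi(d)$.

With \eqref{eq:loss}, this bounds the left side of the claimed inequality
by $Kc+K/2-y/4$. Finally, $y/4\ge d/128$.
\end{proof}

\section{Proof of Lemmas~\ref{lem:scales} and~\ref{lem:nest}}
\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:scales}]
Given $T_\ell$, let $T_{\ell+1}$ be $(1-1/L)T_\ell$ divided by a large
integer. Part (a) holds when the integer is large enough, because the
patterns are finite.

For (b), put $z=\eta T_\ell/L$ and $\tau=z/(4S)$, and take
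$T_{\ell+1}\le\tau/2$. Jobs of level above $\ell$ are released in blocks
of level $\ell+1$. So each has size at most $ST_{\ell+1}$, and those
released in a window of length $\tau$ have total size at most
$S(\tau+2T_{\ell+1})\le z/2$. If the unfinished ones ever have total size
above $z$, then at least $z/(2ST_{\ell+1})$ of them have waited for time
$\tau$. For small enough $T_{\ell+1}$, this makes the flow time exceed
$Kx$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nest}]
Call a block $B$ of level at most $L$ \emph{cleared} if the jobs of its
own gadget are all finished by the end of $B$. The jobs of $B$ have total
size $S|B|$, and they receive at most $S|B|-W(B,B)+X(B)$ work during $B$.
So Lemma~\ref{lem:scales}(b) gives $W(B,B)\le X(B)+\eta|B|/L$ for every
cleared block. Blocks of one level are disjoint. Summing over the $L$
levels and using \eqref{eq:excess},
\begin{equation}\label{eq:total}
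\sum_{B\text{ cleared}}W(B,B)\le\frac{3LH}{Kx}+\eta.
\end{equation}

Fix $0\le d<r$. For a gadget $A$ of level $\ell>d$, let $B_d(A)$ be the
block of level $\ell-d$ that contains it. Call a gadget
\emph{$d$-regular} if its level exceeds $d$, the block $B_d(A)$ is
cleared, and $F(B_d(A),A)\le d$. We bound the total length of the gadgets
that fail each condition.

\begin{enumerate}
\item Gadgets of level at most $d$ have total length at most $r/L$.

\item If $B$ is not cleared, a job of its own gadget has flow time at
least $|B|/2$. So the lengths of such blocks sum to at most $2C$. The
gadgets of any one level occupy at most $|B|/L$ of $B$. Hence the gadgets
for which $B_d(A)$ is not cleared have total length at most $2C/L$.

\item Consider a job of level $\ell$ with flow time $\varphi$. It is
counted in $F(B_d(A),A)$ only if $A$ starts during its stay and has a
level $\ell'\in\{\ell,\dots,\ell+d\}$. For each $\ell'$, these starts are
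at least $T_{\ell'}$ apart. The first comes at least $T_{\ell'}/2$ after
the job's release: this uses $L\ge2$ if $\ell'=\ell$, and
Lemma~\ref{lem:scales}(a) if $\ell'>\ell$. So there are at most
$2\varphi/T_{\ell'}$ such gadgets, each of length $T_{\ell'}/L$. Summing
over levels and jobs,
\[
\sum_A|A|\,F(B_d(A),A)\le(d+1)\,\frac{2C}L.
\]
Hence the gadgets with $F(B_d(A),A)\ge d+1$ have total length at most
$2C/L$.
\end{enumerate}

Let $Y$ be the total length of the wasteful gadgets. For each $d$, the
gadgets that are both wasteful and $d$-regular have total length at least
$Y-(r+4C)/L$. Each of them satisfies
$W(B_d(A),A)\ge(\omega(d)-\eta)|A|$. Sum this over $d$ and these gadgets.
Each pair of a cleared block and a gadget occurs at most once, and
gadgets are disjoint. So \eqref{eq:total} gives
\[
\bar\omega\Bigl(Y-\frac{r+4C}L\Bigr)
\le\frac{3LH}{Kx}+(r+1)\eta\le\frac{4LH}{Kx}.\qedhere
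\]
\end{proof}

\end{document}
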